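# A THREE-HALVES MOMENT THRESHOLD FOR THE STRONG CONSISTENCY OF CONDITIONAL MONTE CARLO QUANTILE SENSITIVITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when the conditional Monte Carlo quantile sensitivity estimator is weakly but not strongly consistent. Suppose its summands are uniformly integrable and unbiased, with means that are continuous at the quantile. A locally uniform moment of order $3/2$ then gives strong consistency without any pathwise regularity, and the exponent cannot be lowered. For a class of linear models, we obtain necessary and sufficient conditions for every almost sure rate $o(n^{1/r-1})$, $1\le r<2$. The required moment is $r$ at the true quantile, $3r/2$ at the sample quantile, and $2r$ at the conditional Monte Carlo quantile estimator.

## 1 INTRODUCTION

Service-level targets and value-at-risk limits are stated in terms of quantiles. Tuning a system to meet them requires the derivative of a quantile with respect to a model parameter, which must usually be estimated by simulation.

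Hong (2009) proposed a batched estimator. The kernel estimator of Liu and Hong (2009) and the conditional Monte Carlo (CMC) estimator of Fu et al. (2009) avoid batching by evaluating a ratio of sample averages at the sample quantile. Those two papers established weak consistency. Peng et al. (2017) obtained strong consistency, and a central limit theorem, for summands that are Lipschitz in the evaluation point or are weighted indicators. Glynn et al. (2020) developed the central limit theory further. Nakayama (2014) and Asmussen (2018) used CMC to reduce the variance of the quantile estimator itself. L'Ecuyer et al. (2022) analyzed CMC density estimators having a square-integrable envelope.

The strong law of Peng et al. (2017) rests on a Glivenko-Cantelli property, which fails in some elementary models. Suppose the variable that is integrated out is an additive squared normal, as in a delta-gamma approximation of a portfolio. The estimated density is then eventually unbounded on every fixed neighborhood of the quantile. Does strong consistency survive? More generally, is there a real gap between weak and strong consistency for this estimator?

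We show that there is a gap, and that it ends at the moment of order $3/2$. Under the standing conditions of Section 2, a locally uniform moment of that order suffices for strong consistency. A corresponding lower bound on the tail of the conditional density rules it out. For linear models satisfying conditions B1 and B2 below, we characterize all polynomial almost sure rates slower than $n^{-1/2}$. In these models, replacing the sample quantile by the lower-variance CMC quantile estimator raises the threshold from $3/2$ to $2$. In the squared normal example, this replacement destroys strong consistency.

The exponent comes from a count. As the sample size goes from $N$ to $2N$, the sample quantile visits about $\sqrt N$ distinct points. At each of them there are about $N$ summands, and one summand of size $N$ spoils the average.

The $\sqrt N$ range of a running median is familiar from one-pass selection (Munro and Paterson 1980). The exponents $1$ and $2$ are those of Kolmogorov's strong law and of complete convergence (Hsu and Robbins 1947), between which Baum and Katz (1965) interpolate. We use the truncation method of Fuk and Nagaev (1971). For weak consistency we condition on the order statistic, as in Fu et al. (2009). We know of no earlier result identifying the threshold $3/2$ for averages evaluated at a sample quantile.

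Section 2 states the results, and Section 3 proves them. Section 4 gives examples, and Section 5 concludes.

## 2 QUANTILE SENSITIVITY ESTIMATION

Let $Z=h(X;\theta)$ have distribution function $F(\cdot;\theta)$. Fix $\theta$ and $\alpha\in(0,1)$, and let $q$ be the $\alpha$-quantile. Throughout, $I$ is a compact interval containing $q$ in its interior, which may be shrunk when needed.

**A0** $F$ is continuous and has a density $f$ on $I$ that is positive and continuous at $q$.

We may thus assume that $0<f_-\le f\le f_+<\infty$ and $0<F<1$ on $I$. The target is the quantile sensitivity $D=-\partial_\theta F(q;\theta)/f(q)$.

Let $Y$ be the part of $X$ on which we condition. Let $G(y,\cdot)$ be the conditional density of $Z$ on $I$ given $Y=y$, and let $H(y,\gamma)=-\partial_\theta P(Z\le\gamma\mid Y=y)$. Both are taken to be finite and jointly measurable. The only properties of $H$ that we use are those in the next condition.

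**A1** $E[G(Y,\gamma)]=f(\gamma)$ on $I$. The mean $E[H(Y,\gamma)]$ is continuous at $q$, where it equals $Df(q)$. The family $\{G(Y,\gamma)+|H(Y,\gamma)|:\gamma\in I\}$ is uniformly integrable.

From one sequence of independent and identically distributed (i.i.d.) replications $X_1,X_2,\ldots$, form

$$D_n(\gamma)=\frac{\sum_{l=1}^nH(Y_l,\gamma)}{\sum_{l=1}^nG(Y_l,\gamma)},\qquad \hat q_n=Z_{\lceil\alpha n\rceil:n},\tag{1}$$

with $D_n=0$ if the denominator vanishes. Here $Z_{k:n}$ is the $k$th order statistic. The CMC estimator is $D_n(\hat q_n)$. Put

$$W=H-DG,\qquad T=G+|W|,\qquad w(\gamma)=E[W(Y,\gamma)],$$

so that $w(q)=0$. We often omit the argument $(Y,\gamma)$.

Call a family $(\xi_\gamma)_{\gamma\in I}$ *$p$-dominated* if

$$\int_0^\infty t^{p-1}\sup_{\gamma\in I}P(|\xi_\gamma|>t)\,dt<\infty .$$

Equivalently, all $|\xi_\gamma|$ are stochastically bounded by one variable with a finite $p$th moment. This concerns only marginal distributions, and it allows $\sup_\gamma|\xi_\gamma|=\infty$.

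**A2** For each $\varepsilon>0$, the family $W\mathbf 1\{|W|>\varepsilon G\}$ is $3/2$-dominated on some interval $I$.

In particular, A2 holds if $G+|H|$ is $3/2$-dominated.

**Theorem 1** Assume A0 and A1.

(i) $D_n(\hat q_n)\to D$ in probability. If the replications with $G+|H|>n/\log^2n$ at $\hat q_n$ are deleted from both sums in (1), the convergence is almost sure (a.s.).

(ii) Under A2, $D_n(\hat q_n)\to D$ a.s.

(iii) Let $1\le r<2$. If $T$ is $3r/2$-dominated and $w(\gamma)=O(|\gamma-q|)$, then $n^{1-1/r}(D_n(\hat q_n)-D)\to0$ a.s.

(iv) If, for some $\varepsilon>0$,

$$\int_0^\infty t^{1/2}\inf_{\gamma\in I}P(G>t,\ |W|>\varepsilon G)\,dt=\infty,\tag{2}$$

then $\limsup_n|D_n(\hat q_n)-D|\ge\varepsilon$ a.s.

**Remark.** Suppose that $|H|\le CG$. Suppose also that, for each $\varepsilon$, the probabilities in (2) at different $\gamma\in I$ agree up to factors bounded uniformly in $t$ and $\gamma$. Then (ii) and (iv) are complementary, and the estimator is strongly consistent if and only if

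$$E\big[G(Y,q)^{3/2}\,\mathbf 1\{|W(Y,q)|>\varepsilon G(Y,q)\}\big]<\infty\quad\text{for all }\varepsilon>0 .$$

The indicator appears because a large weight does no harm when the corresponding ratio $H/G$ is already close to $D$.

For exact rates we consider the linear model $Z=\eta+\theta\zeta$ at $\theta=1$, with $\eta$ and $\zeta$ independent and $Y=\zeta$. Its Gaussian case is the test problem of Peng et al. (2017). If $\eta$ has density $g$ and distribution function $F_\eta$, then

$$G=g(\gamma-\zeta),\qquad H=\zeta g(\gamma-\zeta).$$

The CMC quantile estimator is

$$\tilde q_n=\min\Big\{\gamma:\ \sum_{l=1}^nF_\eta(\gamma-\zeta_l)\ge\alpha n\Big\}.$$

**B1** $E[\zeta^4]<\infty$, and $\zeta$ has a strictly positive density $\phi$ such that $\phi(z)$ and $z\phi(z)$ are bounded and Lipschitz.

**B2** The density $g$ is bounded outside a compact set and near the point $a_*=q-D=E[\eta\mid Z=q]$. On some open interval, $g$ lies between two positive constants.

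**Theorem 2** In the linear model, assume B1 and B2, and let $1\le r<2$. Then

(i) $n^{1-1/r}(D_n(q)-D)\to0$ a.s. if and only if $g\in L^{r}(\mathbb R)$;

(ii) $n^{1-1/r}(D_n(\hat q_n)-D)\to0$ a.s. if and only if $g\in L^{3r/2}(\mathbb R)$;

(iii) $n^{1-1/r}(D_n(\tilde q_n)-D)\to0$ a.s. if and only if $g\in L^{2r}(\mathbb R)$.

**Remark.** The case $r=1$ is strong consistency. Part (i) is classical and is included for comparison. All three estimators are symmetric in the replications. By the Hewitt-Savage zero-one law, the upper limits of their normalized errors are a.s. constant. Hence convergence has probability zero when the integrability condition fails.

## 3 ASYMPTOTIC ANALYSIS

In this section, $1\le r<2$, $b_n=n^{1/r}$, and $N$ runs through powers of two. Estimates are asserted for large $n$ and $N$. Positive constants $c,C$ do not depend on $n$, $N$ or $\gamma$. We write $G_l(\gamma)=G(Y_l,\gamma)$, and similarly $W_l$ and $T_l$. Lebesgue measure is denoted by $|\cdot|$. Standard results used by name can be found in Petrov (1995) or Kallenberg (2002).

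### 3.1 Preliminaries

There are a.s. no ties among the $Z_l$, so $\hat q_n=Z_{i_n}$ for a unique $i_n\le n$. Hoeffding's inequality and A0 give

$$\hat q_n-q=O\big(\sqrt{\log n/n}\big)\quad a.s.\tag{3}$$

By Bayes' formula,

$$P(Y\in dy\mid Z=\gamma)=G(y,\gamma)P(Y\in dy)/f(\gamma),\qquad\gamma\in I.\tag{4}$$

For a finite nonincreasing function $\tau\ge0$ and $a,\delta>0$,

$$\sum_NN^a\tau(\delta b_N)<\infty\iff\int_1^\infty t^{ar-1}\tau(t)\,dt<\infty.\tag{5}$$

Let $E_{i,N}$ be the event that $i_n=i$ for some $n\in[N,2N]$. The first lemma estimates the chance of such a visit.

**Lemma 1** Assume A0, and let $i\ne j$.

(i) If $i,j\le2N$, then $P(E_{i,N}\mid X_i,X_j)\le Ce^{-cN(Z_i-q)^2}$ on $\{Z_i\in I\}$.

(ii) If $i,j\le N$, then $P(E_{i,N}\mid X_i,X_j)\ge c_0>0$ on $\{|Z_i-q|\le N^{-1/2}\}$.

*Proof.* Fix $X_i$ and $X_j$, write $\gamma=Z_i$, and let

$$U_n=\#\{l\le n:Z_l\le\gamma\}-\lceil\alpha n\rceil .$$

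For $n\ge i$, we have $i_n=i$ exactly when $U_n=0$. If this happens for some $n\in[N,2N]$, then

$$\Big|\sum_{l\le n,\ l\ne i,j}\big(\mathbf 1\{Z_l\le\gamma\}-F(\gamma)\big)\Big|\ge x:=(Nf_-|\gamma-q|-3)_+ .$$

The maximal form of Hoeffding's inequality bounds the probability by $2e^{-x^2/N}$. This proves (i).

In case (ii), $U_N$ and $U_{2N}-U_N$ are independent shifted binomial variables. Their means are $O(\sqrt N)$, and their variances are asymptotic to $\alpha(1-\alpha)N$, uniformly in $\gamma$. By the Berry-Esseen theorem,

$$P\big(-\sqrt N<U_N<0,\ \ U_{2N}-U_N>\sqrt N\big)\ge c_0 .$$

On this event $U_N<0<U_{2N}$. The increments of $U$ lie in $\{-1,0,1\}$, so $U$ vanishes in between. □

The second lemma is an inequality of Fuk-Nagaev type.

**Lemma 2** Let $r<s\le2$ and $C_0,\varepsilon>0$. There exist $\delta,C>0$ such that, for all $k\le2n$ and all i.i.d. $\xi_1,\ldots,\xi_k$ with $E|\xi_1|^s\le C_0$,

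$$P\Big(\max_{m\le k}\Big|\sum_{l\le m}(\xi_l-E\xi_l)\Big|>\varepsilon b_n,\ \ \max_{l\le k}|\xi_l|\le\delta b_n\Big)\le Cn^{-4}.$$

*Proof.* Replace $\xi_l$ by $\xi_l\mathbf 1\{|\xi_l|\le\delta b_n\}$. The mean of each partial sum changes by at most $2nC_0(\delta b_n)^{1-s}=o(b_n)$. The centered truncated variables are bounded by $B=2\delta b_n$, and their total variance is $v=O(b_n^2n^{1-s/r})$.

The maximal form of Bennett's inequality bounds the probability of a deviation $x$ by $2(ev/(Bx))^{x/B}$. For $x=\varepsilon b_n/2$, this is $O(n^{(1-s/r)\varepsilon/(4\delta)})$. Take $\delta$ small. □

### 3.2 Main Results

We begin with a strong law for arbitrary measurable summands. It is not restricted to CMC.

**Theorem 3** Assume A0. Let $\Phi$ be jointly measurable, let $\Phi(X,\gamma)$ be $3r/2$-dominated, and put $\mu(\gamma)=E[\Phi(X,\gamma)]$. Then

$$b_n^{-1}\sum_{l\le n,\ l\ne i_n}\big(\Phi(X_l,\hat q_n)-\mu(\hat q_n)\big)\to0\quad a.s.$$

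The term $l=i_n$ may be included if the conditional laws of $\Phi(X,\gamma)$ given $Z=\gamma$ are $r/2$-dominated.

*Proof.* Let $\tau(t)=\sup_{\gamma\in I}P(|\Phi(X,\gamma)|>t)$. Given $\varepsilon$, choose $\delta$ from Lemma 2 with $s=\min(3r/2,2)$. Let $B_N$ be the event that, for some $n\in[N,2N]$, we have $\hat q_n\in I$ and the sum exceeds $\varepsilon b_N$ in absolute value.

Take a union over the possible values $i\le2N$ of $i_n$. Given $Z_i$, the variables $\Phi(X_l,Z_i)$, $l\ne i$, are i.i.d. Lemma 2 covers the case in which all of them with $l\le 2N$ are at most $\delta b_N$ in absolute value. Hence, using Lemma 1(i),

$$\begin{aligned}P(B_N)&\le CN^{-3}+\sum_{i\ne j\le2N}P\big(E_{i,N},\ Z_i\in I,\ |\Phi(X_j,Z_i)|>\delta b_N\big)\\&\le CN^{-3}+CN^2\tau(\delta b_N)\int_Ie^{-cN(\gamma-q)^2}d\gamma\\&\le CN^{-3}+CN^{3/2}\tau(\delta b_N).\end{aligned}$$

This is summable by (5). The Borel-Cantelli lemma and (3) give the first assertion.

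Now let $\tau_0(t)=\sup_{\gamma\in I}P(|\Phi(X,\gamma)|>t\mid Z=\gamma)$. By Lemma 1(i),

$$\sum_{i\le2N}P\big(E_{i,N},\ Z_i\in I,\ |\Phi(X_i,Z_i)|>\varepsilon b_N\big)\le CN^{1/2}\tau_0(\varepsilon b_N).$$

Under the additional hypothesis this is also summable. Since $\mu$ is bounded on $I$, the second assertion follows. □

For CMC, the additional hypothesis can be checked as follows.

**Lemma 3** Assume A0 and A1. Let $\Phi=\Phi(Y,\gamma)$, and let $\Gamma(Y,\gamma)$ be $3r/2$-dominated. Suppose that $|\Phi|\le\Gamma$, and that $G\le\Gamma$ wherever $\Phi\ne0$. Then both domination hypotheses of Theorem 3 hold.

*Proof.* The first is immediate. Let $\bar\Gamma\in L^{3r/2}$ be a stochastic bound for $\Gamma$. By (4), $\tau_0(t)\le E[\bar\Gamma\mathbf 1\{\bar\Gamma>t\}]/f_-$. Therefore

$$\int_0^\infty t^{r/2-1}\tau_0(t)\,dt\le CE[\bar\Gamma^{1+r/2}]<\infty,$$

because $1+r/2\le3r/2$. □

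The converse uses two observations. First, suppose that either $r=1$, or $\sup_{\gamma\in I}E|W|^r<\infty$ and $w(\gamma)=O(|\gamma-q|)$. Then, for each $R>0$,

$$E\max_{m\le2n}\Big|\sum_{l\le m}W_l(\gamma)\Big|\le C_Rb_n\qquad\text{for }|\gamma-q|\le R/\sqrt n.\tag{6}$$

For $r=1$ this is the triangle inequality. For $r>1$, the drift is $O(\sqrt n)$. The centered sum is handled by Doob's inequality and the bound $E|\sum\xi_l|^r\le2\sum E|\xi_l|^r$ for independent centered variables (von Bahr and Esseen 1965).

Second, a single large weight moves the ratio. Suppose that, at some point $\gamma$ and for some $j\le n$ and $k\ge1$,

$$G_j\ge Mb_k,\quad|W_j|\ge\varepsilon G_j,\quad\Big|\sum_{l\le n,\,l\ne j}W_l\Big|\le Lb_k,\quad\sum_{l\le n,\,l\ne j}G_l\le Lk,\tag{7}$$

where $\varepsilon M>L$. Since $b_k\le k$ and the middle expression below increases with $G_j$,

$$|D_n(\gamma)-D|\ge\frac{\varepsilon G_j-Lb_k}{G_j+Lk}\ge\frac{\varepsilon M-L}{M+L}\cdot\frac{b_k}k.\tag{8}$$

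**Theorem 4** Assume A0, A1 and (6), and let $\varepsilon>0$. Suppose that for every $M\ge1$ there are measurable sets $S_N$ of pairs $(y,\gamma)$, $\gamma\in I$, defined for large $N$, such that

(a) $G\ge Mb_N$ and $|W|\ge\varepsilon G$ on $S_N$;

(b) $|\{\gamma:(y,\gamma)\in S_N\}|\le1/N$ for every $y$;

(c) $P((Y,\gamma)\in S_N)\ge p_N\ge0$ for all $\gamma\in I$, where $\sum_NN^{3/2}p_N=\infty$.

Then $\limsup_nn^{1-1/r}|D_n(\hat q_n)-D|\ge\varepsilon$ a.s.

*Proof.* We may replace $p_N$ by $\min(p_N,N^{-3/2})$ and discard those $N$ with $p_N=0$. Put $\omega_N(\gamma)=p_N/P((Y,\gamma)\in S_N)\le1$. For $N/2<i\le3N/4<j\le N$, define

$$\xi_{ij}=\omega_N(Z_i)\,\mathbf 1\{|Z_i-q|\le N^{-1/2},\ (Y_j,Z_i)\in S_N\},\qquad\Xi_N=\sum_{i,j}\xi_{ij}.$$

The variables $\Xi_N$ are independent. Their means are

$$\nu_N=(N/4)^2p_NP(|Z-q|\le N^{-1/2})\ge cN^{3/2}p_N,$$

so $\sum_N\nu_N=\infty$.

Terms $\xi_{ij}$ with disjoint indices are independent. For the other pairs, with $i'\ne i$ and $j'\ne j$, we have

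$$\xi_{ij}^2\le\xi_{ij},\qquad E[\xi_{ij'}\mid X_i,X_j]\le p_N,\qquad E[\xi_{i'j}\mid X_i,X_j]\le f_+/N,$$

where the last bound uses (b). Thus $\mathrm{Var}(\Xi_N)\le(1+Np_N+f_+)\nu_N\le C\nu_N$.

Let $A_{ij}$ be the event that $E_{i,N}$ occurs and that the last two inequalities of (7) hold at $\gamma=Z_i$, with $k=N$, for all $n\in[N,2N]$. Condition on $X_j$ and on $Z_i=\gamma$, where $|\gamma-q|\le N^{-1/2}$.

By Lemma 1(ii), $E_{i,N}$ has probability at least $c_0$. By (6) and Markov's inequality, the sums over $l\ne i,j$ obey the two inequalities, with $L/2$ in place of $L$, except with probability $C/L$. By (4) and uniform integrability, $P(T_i(\gamma)>Lb_N/2\mid Z_i=\gamma)\to0$ uniformly. We can therefore choose $L$, independently of $M$, so that $A_{ij}$ has conditional probability at least $c_0/2$.

Consequently $\Xi_N'=\sum_{i,j}\xi_{ij}\mathbf 1_{A_{ij}}$ satisfies $0\le\Xi_N'\le\Xi_N$ and $E[\Xi_N']\ge c_0\nu_N/2$. If $\nu$ is a partial sum of the $\nu_N$, the corresponding partial sum of the $\Xi_N'$ has mean at least $c_0\nu/2$ and second moment at most $\nu^2+C\nu$. The Paley-Zygmund inequality gives $P(\sum_N\Xi'_N=\infty)>0$.

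On that event, for infinitely many $N$, (7) holds at $\hat q_n$ with $k=N$ for some $n\in[N,2N]$. By (8) and the zero-one law, the upper limit is a.s. at least $(\varepsilon M-L)/(M+L)$. Let $M\to\infty$. □

*Proof of Theorem 1.* (i) Let $c_n=n/\log^2n$. Let $\Phi_n$ be either $G$ or $H$, multiplied by $\mathbf 1\{G+|H|\le c_n\}$. At each $\gamma\in I$, it is bounded by $c_n$ and has variance at most $Cc_n$.

Given $Z_i=\gamma$, Bernstein's inequality shows that $\sum_{l\le n,\,l\ne i}\Phi_n(Y_l,\gamma)$ deviates from its mean by $\varepsilon n$ with probability at most $2e^{-c\log^2n}$. This is summable over $i\le n$ and $n$. The omitted term is $o(n)$. Uniform integrability makes the truncation bias vanish uniformly on $I$. Hence the truncated averages at $\hat q_n$ converge a.s. to $f(q)$ and $Df(q)$. In particular,

$$\liminf_n\frac1n\sum_{l\le n}G_l(\hat q_n)\ge f(q)\quad a.s.\tag{9}$$

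To remove the truncation in probability, condition on $\hat q_n=\gamma\in I$, on $i_n$, and on which replications lie below $\gamma$. Each replication $l\ne i_n$ then has law $P(\cdot\mid Z<\gamma)$ or $P(\cdot\mid Z>\gamma)$. Both laws are bounded by a constant multiple of the original law.

The expected total contribution of the deleted terms with $l\ne i_n$ is therefore $o(n)$ in absolute value, uniformly in $\gamma$. By (4), the term $i_n$ is deleted with probability tending to zero. This proves (i).

(ii) Apply Theorem 3 and Lemma 3 with $r=1$, $\Phi=W\mathbf 1\{|W|>\varepsilon G\}$ and $\Gamma=(1+1/\varepsilon)|\Phi|$. Since $|W-\Phi|\le\varepsilon G$, we have $|\mu(\gamma)|\le|w(\gamma)|+\varepsilon f(\gamma)$, and

$$|D_n(\hat q_n)-D|\le\varepsilon+\frac{|\sum_{l\le n}\Phi(Y_l,\hat q_n)|}{\sum_{l\le n}G_l(\hat q_n)}.$$

By (9), the upper limit is at most $2\varepsilon$ a.s. Let $\varepsilon\to0$.

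(iii) Apply the same results with $\Phi=W$ and $\Gamma=T$. By (3), $nw(\hat q_n)=o(b_n)$ a.s. Now use (9).

(iv) Apply Theorem 4 with $r=1$ and $S_N=\{G>MN,\ |W|>\varepsilon G\}$. Condition (b) holds because $\int_IG(y,\gamma)\,d\gamma\le1$. Condition (c) follows from (2) and (5). □

### 3.3 The Linear Model

Assume B1 and B2. The functions

$$f(\gamma)=\int g(a)\phi(\gamma-a)\,da,\qquad -\partial_\theta F(\gamma;1)=E[H]=\int g(a)(\gamma-a)\phi(\gamma-a)\,da$$

are Lipschitz, and $f>0$. Let $\lambda(t)=|\{g>t\}|$. For $\gamma\in I$,

$$T\le Cg(\gamma-\zeta)+C(1+|\zeta|),\qquad P(g(\gamma-\zeta)>t)\le\|\phi\|_\infty\lambda(t).$$

It follows that

$$g\in L^p,\ 1\le p\le4\quad\Longrightarrow\quad T\text{ is }p\text{-dominated}.\tag{10}$$

Taking $p=1$, we see that A0 and A1 hold. So far, the only part of B2 used is boundedness outside a compact set.

By B2, there are $t_0,\varepsilon_0>0$ such that $\{g>t_0\}$ is bounded and lies at distance at least $2\varepsilon_0$ from $a_*$. Shrink $I$ into $[q-\varepsilon_0,q+\varepsilon_0]$. Since $W=(\zeta-D)G$, for $\gamma\in I$ and Borel sets $S\subset\{g>t_0\}$ we have

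$$G>t_0\ \Longrightarrow\ |W|\ge\varepsilon_0G,\qquad c|S|\le P(\gamma-\zeta\in S)\le C|S|.\tag{11}$$

To study $\tilde q_n$, put $V_m(\gamma)=\sum_{l\le m}F_\eta(\gamma-\zeta_l)$. This function is nondecreasing and absolutely continuous, with $V_m'=\sum_{l\le m}G_l$ almost everywhere. Its mean is $mF(\gamma)$, so Hoeffding's inequality gives (3) for $\tilde q_n$ as well.

Choose a bounded open interval $K$ on which $\kappa^{-1}\le g\le\kappa$, and let $J=F_\eta(K)\subset(0,1)$. After shrinking $I$, choose an open interval $K_0$ with $I-K_0\subset K$. Put $\pi=P(\zeta\in K_0)/2$.

Let $\Omega_m$ be the event that at least $\pi m$ of $\zeta_1,\ldots,\zeta_m$ lie in $K_0$. Then $P(\Omega_m^c)\le e^{-cm}$. On $\Omega_m$, we have $\sum_{l\le m}G_l\ge\pi m/\kappa$ throughout $I$. Hence

$$E\Big[\big|\{\gamma\in I:|V_m(\gamma)-\alpha n|\le3\}\big|^2\Big]\le Cn^{-2},\qquad n-3\le m\le n.\tag{12}$$

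The next lemma is a one-variable version of the change of variables used for densities of roots of estimating equations; see Skovgaard (1990).

**Lemma 4** Let $A\subset I$ be a random set depending measurably on $\zeta_1,\ldots,\zeta_{n-1}$. Then

$$P(\tilde q_n\in A,\ \tilde q_n-\zeta_n\in K\mid\zeta_1,\ldots,\zeta_{n-1})$$

is bounded above and below by positive constant multiples of

$$\int_A\Big(1+\sum_{l<n}G_l(\gamma)\Big)\mathbf 1\{\alpha n-V_{n-1}(\gamma)\in J\}\,d\gamma.\tag{13}$$

*Proof.* On the open interval where $\alpha n-V_{n-1}(\gamma)\in J$, define

$$z(\gamma)=\gamma-F_\eta^{-1}(\alpha n-V_{n-1}(\gamma)),$$

using the bi-Lipschitz inverse from $J$ to $K$. The function $z$ is strictly increasing and locally absolutely continuous. Almost everywhere,

$$1+\kappa^{-1}V_{n-1}'\le z'\le1+\kappa V_{n-1}'.$$

If $\gamma-\zeta_n\in K$, then $V_n$ is strictly increasing near $\gamma$. Thus $\tilde q_n=\gamma$ and $\gamma-\zeta_n\in K$ hold together exactly when $z(\gamma)$ is defined and equals $\zeta_n$. The probability in question is therefore the integral of $\phi(z(\gamma))z'(\gamma)$ over the part of $A$ where $z$ is defined. Finally, $\phi$ lies between positive constants on the bounded set $I-K$. □

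*Proof of Theorem 2.* **Part (i).** By (10) and (11), $E|W(\zeta,q)|^r<\infty$ if and only if $g\in L^r$. Apply the Marcinkiewicz-Zygmund strong law and its converse.

**Part (ii).** Sufficiency follows from (10) and Theorem 1(iii).

Suppose that $g\in L^r\setminus L^{3r/2}$. Then (6) holds. Choose a Borel set $\Sigma_N\subset\{g>Mb_N\}$ of measure $\min(\lambda(Mb_N),N^{-3/2})$. By (5), $\sum_NN^{3/2}|\Sigma_N|=\infty$. By (11), Theorem 4 applies to $S_N=\{(z,\gamma):\gamma-z\in\Sigma_N\}$ with $\varepsilon=\varepsilon_0$. Convergence therefore fails.

We have shown that convergence with exponent $r$, together with $g\in L^r$, implies $g\in L^{3r/2}$. Convergence with exponent $r$ also implies convergence with every smaller exponent. Exponent $1$ gives $g\in L^{3/2}$. If $r>3/2$, exponent $3/2$ then gives $g\in L^{9/4}$. In either case $g\in L^r$, because $g\in L^1$. This proves necessity.

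**Part (iii), sufficiency.** Let $g\in L^{2r}$. By (10), $T$ has a stochastic bound $\bar T\in L^{2r}$. Put $\bar W_l=W_l-w$ and

$$B_n=\Big\{\tilde q_n\in I,\ \Big|\sum_{l\le n}\bar W_l(\tilde q_n)\Big|>2\varepsilon b_n\Big\}.$$

This event is symmetric in the replications, so

$$P(B_n\cap\Omega_n)\le\pi^{-1}P(B_n,\ \zeta_n\in K_0).$$

On the event on the right, $\tilde q_n-\zeta_n\in K$, and so $\bar W_n(\tilde q_n)$ is bounded. Hence $\tilde q_n$ belongs to

$$A=\Big\{\gamma\in I:\Big|\sum_{l<n}\bar W_l(\gamma)\Big|>\varepsilon b_n\Big\}.$$

By Lemma 4, it suffices to bound the expectation of (13). Take $\delta$ from Lemma 2 with $s=2$. Where $\max_{l<n}T_l(\gamma)\le\delta b_n$, the integrand is $O(n^2)$. By Lemma 2, this part contributes $O(n^{-2})$.

By symmetry, the remaining part is at most

$$n\int_IE\Big[\Big(1+G_1+\sum_{l=2}^{n-1}G_l\Big)\mathbf 1\{T_1>\delta b_n\}\mathbf 1\{\alpha n-V_{n-1}\in J\}\Big]d\gamma.$$

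For the term $G_l$ with $l\ge2$, remove summands $1$ and $l$ from $V_{n-1}$. For the term $1+G_1$, remove summand $1$. The remaining sum is independent of the removed replications. It is within $3$ of $\alpha n$ whenever the last indicator is nonzero. By (12), the last display is at most

$$C\big(E[\bar T\mathbf 1\{\bar T>\delta b_n\}]+nP(\bar T>\delta b_n)\big).$$

The sum of these bounds over $n$ is at most $CE[\bar T^{1+r}+\bar T^{2r}]<\infty$.

Thus $\sum_{l\le n}\bar W_l(\tilde q_n)=o(b_n)$ a.s. Also $nw(\tilde q_n)=o(b_n)$ a.s., and the denominator in (1) at $\tilde q_n$ is eventually at least $\pi n/\kappa$. This proves sufficiency.

**Part (iii), necessity.** It is enough to prove failure when $g\in L^r\setminus L^{2r}$. Indeed, the case $r=1$ then shows that convergence with any exponent forces $g\in L^2$, and hence $g\in L^r$. In particular, we may use (6).

Fix $M\ge1$. Choose a Borel set $\Sigma_n\subset\{g>Mb_n\}$ of measure $\lambda_n=\min(\lambda(Mb_n),n^{-2})$. Then

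$$\sum_nn\lambda_n=\infty.\tag{14}$$

If $\lambda_n=\lambda(Mb_n)$ eventually, this follows from $g\notin L^{2r}$. Otherwise, for infinitely many $n$, we have $\lambda_k\ge n^{-2}$ for all $k\le n$. Then $\sum_{n/2\le k\le n}k\lambda_k\ge1/4$, which again gives (14).

*Step 1: a lower bound on the crossing length.* Put $m=n-2$ and $I_n=[q-R/\sqrt n,\,q+R/\sqrt n]$. For $u\in[0,1]$, put $J_u=\alpha n-u-J$. By Chebyshev's inequality, we can fix $R$ so that $V_m(I_n)$ contains $[\alpha n-2,\alpha n]$ with probability at least $3/4$. Thus

$$E\int_{I_n}V_m'\,\mathbf 1\{V_m\in J_u\}\,d\gamma\ge\tfrac34|J|.$$

Now $V_m'\le L_0n+\sum_{l\le m}G_l\mathbf 1\{G_l>L_0\}$. For the $l$th term of this sum, remove summand $l$ from $V_m$ and apply (12). The whole sum then contributes at most $C\sup_{\gamma\in I}E[G\mathbf 1\{G>L_0\}]$, which is below $|J|/4$ for large $L_0$. Therefore

$$\int_{I_n}P(V_m(\gamma)\in J_u)\,d\gamma\ge\frac{|J|}{2L_0n}.\tag{15}$$

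*Step 2: control of the other replications.* Call a set of indices *regular at $\gamma$* if none of them has $\gamma-\zeta_l\in\Sigma_n$ and, summing over the set,

$$\Big|\sum W_l(\gamma)\Big|\le Lb_n,\qquad\frac{\pi n}{2\kappa}\le\sum G_l(\gamma)\le Ln.$$

For the set $\{1,\ldots,m\}$, the lower bound holds on $\Omega_m$. Split this set into two halves. If another requirement fails, then it fails for one of the halves, with $L/2$ in place of $L$. For $\gamma\in I_n$, this has probability at most $C(1/L+1/n)$, by (6), (11) and Markov's inequality.

Given that half, the probability of $V_m(\gamma)\in J_u$ is at most $C/\sqrt n$. This follows from the Berry-Esseen theorem for the other half, since $F_\eta(\gamma-\zeta)$ is bounded and its variance is positive and continuous in $\gamma$.

Requiring regularity thus reduces the integral in (15) by at most $C(1/L+1/n)/n+Ce^{-cn}$. We can choose $L$, independently of $M$, so that uniformly in $u$,

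$$\int_{I_n}P\big(V_m(\gamma)\in J_u,\ \{1,\ldots,m\}\text{ is regular at }\gamma\big)\,d\gamma\ge c/n.\tag{16}$$

*Step 3: infinitely many large weights.* For $j<n$, let $A_{n,j}$ be the set of $\gamma\in I_n$ for which

$$\gamma-\zeta_j\in\Sigma_n,\qquad\alpha n-V_{n-1}(\gamma)\in J,\qquad\{1,\ldots,n-1\}\setminus\{j\}\text{ is regular at }\gamma.$$

These sets are disjoint. Put $Q_n=n\sum_{j<n}|A_{n,j}|$. Integrate over $a=\gamma-\zeta_j\in\Sigma_n$, where $\phi(\gamma-a)\ge c$, and apply (16) with $u=F_\eta(a)$. This gives $E|A_{n,j}|\ge c\lambda_n/n$.

For upper bounds, remove summand $j$, or summands $j$ and $k$, from $V_{n-1}$. Independence, (11) and (12) yield

$$E|A_{n,j}|\le C\lambda_n/n,\qquad E\big[|A_{n,j}|\,|A_{n,k}|\big]\le C\lambda_n^2/n^2\quad(j\ne k).$$

Also $|A_{n,j}|\le\lambda_n$. Consequently,

$$E[Q_n]\ge cn\lambda_n,\qquad (E[Q_n^2])^{1/2}\le Cn\lambda_n.$$

Apply Minkowski's inequality and the Paley-Zygmund inequality to the partial sums. With (14), this gives $P(\sum_nQ_n=\infty)>0$.

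Let $E_n$ be the event that $\tilde q_n\in\bigcup_jA_{n,j}$ and $\tilde q_n-\zeta_n\in K$. Lemma 4 and the lower bound in the definition of regularity give

$$P(E_n\mid\zeta_1,\ldots,\zeta_{n-1})\ge cQ_n.$$

By Lévy's conditional Borel-Cantelli lemma, $E_n$ occurs infinitely often with positive probability.

On $E_n$, the $n$th summands are bounded. By (11), condition (7) therefore holds at $\tilde q_n$ with $k=n$, $\varepsilon=\varepsilon_0$, and $2L$ in place of $L$. Taking $M>2L/\varepsilon_0$ in (8) shows that convergence fails. □

## 4 EXAMPLES

In both examples $\zeta$ is standard normal. The conclusions are consequences of the theorems, and no simulation is involved.

First let $\eta$ have a gamma or Weibull distribution with shape parameter $\beta\in(0,1)$. Here $a_*>0$, so B2 holds at every level $\alpha$. Near zero, $g(a)$ is of order $a^{\beta-1}$. Thus $g\in L^p$ exactly when $p(1-\beta)<1$, and Theorem 2 gives Table 1.

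| Evaluation point | Strongly consistent if and only if | Error is $o(n^{-\rho})$ a.s. if and only if |
|---|---|---|
| True quantile $q$ | always | $\rho<\beta$ |
| Sample quantile $\hat q_n$ | $\beta>1/3$ | $\rho<(3\beta-1)/2$ |
| CMC quantile $\tilde q_n$ | $\beta>1/2$ | $\rho<2\beta-1$ |

Table 1: Almost sure behavior of the CMC estimator for shape $\beta\in(0,1)$ and $0\le\rho<1/2$.

A squared normal has $\beta=1/2$. With the sample quantile, the estimator is strongly consistent, and its error is $o(n^{-\rho})$ exactly for $\rho<1/4$. With the CMC quantile, convergence to $D$ has probability zero.

For $1/2<\beta<2/3$, the summands have bounded variances. Nevertheless, the error at the sample quantile is not $O(\sqrt{\log\log n/n})$ a.s., so the usual law of the iterated logarithm fails.

Next let $\eta$ be the cube of a standard normal variable. Then $g(a)$ is of order $|a|^{-2/3}$ near zero, and $g\notin L^{3/2}$. The function $E[\eta\mid Z=\gamma]$ vanishes at $\gamma=0$, and its derivative is $\mathrm{Var}(\eta\mid Z=\gamma)>0$. Hence B2 holds whenever $\alpha\ne1/2$.

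At $\alpha=1/2$, we have $q=D=0$. If $|\zeta|>\varepsilon$ and $|\gamma|\le\varepsilon/2$, then $g(\gamma-\zeta)$ is bounded, so A2 holds. In this model, $D_n(\hat q_n)$ is therefore weakly consistent at every level, but strongly consistent only at the median.

## 5 CONCLUSION

Under A0 and A1, a locally uniform moment of order $3/2$ can replace pathwise regularity in the strong law for the CMC estimator, and no lower moment can. This complements Peng et al. (2017), whose Lipschitz or indicator structure allows first moments. Deleting very large summands restores strong consistency under A0 and A1 alone.

The exact exponents $3r/2$ and $2r$ are established for linear models satisfying B1 and B2. For general models, our sufficient and necessary conditions may differ when $H/G$ is unbounded or when the tails vary irregularly near the quantile.
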